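# The Computational Threshold of Robust Invariance Testing: When Random Transformations Are Optimal

Claude

*Autonomous unpublished manuscript*

The distance of a distribution $\mu$ on $\mathbb R^d$ from invariance under a compact group $G$ can be measured by $\sup_{g\in G}D(\mu,g\mu)$. Soleymani, Tahmasebi, Jegelka and Jaillet showed that random group elements approximate this quantity within a factor of four. We ask which factor is best possible in polynomial time. For sign flips, permutations and rotations, and for the Maximum Mean Discrepancy of Gaussian, Laplace and similar radial kernels, the threshold is exactly $\sqrt2$, unless $\mathsf{NP}\subseteq\mathsf{BPP}$. This barrier is purely computational, since a dimension-free number of samples suffices for every factor above one. For the same kernels and arbitrary compact subgroups of $O(d)$, we give upper bounds and conditional lower bounds on the cost of beating $\sqrt{3/2}$ in terms of one parameter, the metric entropy of the group. For total variation and finite-order Wasserstein distances between finitely supported measures, the threshold is exactly $2$. This holds for sign flips unless $\mathsf{NP}\subseteq\mathsf{BPP}$, and for permutations under the randomized Exponential Time Hypothesis. A constant number of random transformations achieves every factor above these thresholds.

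## 1. Introduction

Symmetries of real data are seldom exact. Before building an invariance into a model, one would like to know how strongly the data violate it. Soleymani, Tahmasebi, Jegelka and Jaillet [1] measure the violation by the *worst-case asymmetry*

$$A_G(\mu):=\sup_{g\in G}D(\mu,g\mu),$$

where $D$ is a probability metric preserved by $G$. They prove that exact maximization is NP-hard for a specially constructed pseudometric. They also prove that $A_G(\mu)\le4\,\mathbb E_gD(\mu,g\mu)$ for Haar-distributed $g$.

These results leave open how accurately asymmetry can be measured for the metrics that are used in practice. Random transformations ignore the data. It is natural to hope that gradient ascent on the group, a spectral method or a convex relaxation would find a better witness. We formalize the question as a tolerant testing problem.

**Problem $\mathrm{Gap}(C)$**, for a constant $C>1$.

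**Input:** a tolerance $\epsilon\in(0,1]$ and i.i.d. samples from a measure $\mu$ on the unit ball of $\mathbb R^d$.

**Output:** with probability at least $2/3$, the correct one of

$$\mathrm H_0:\ A_G(\mu)\le\epsilon,\qquad\qquad \mathrm H_1:\ A_G(\mu)\ge C\epsilon. \tag{1}$$

We call $C^\star$ the *threshold* if $\mathrm{Gap}(C)$ is solvable in randomized polynomial time for every $C>C^\star$ and for no $C<C^\star$.

**Theorem 1 (Informal version of Theorems 2–4).** *The thresholds are as follows. In the rows on Maximum Mean Discrepancy (MMD), the kernel is a fixed nonconstant Lipschitz radial kernel that is positive definite in all dimensions. In the other rows, $\mu$ is given as a finite list of atoms.*

| Metric | Group | Threshold | Assumption |
|---|---|---|---|
| MMD | sign flips, permutations, $SO(d)$, $O(d)$ | $\sqrt2$ | $\mathsf{NP}\not\subseteq\mathsf{BPP}$ |
| MMD | any efficiently samplable compact $G\le O(d)$ of metric entropy $d^{\Omega(1)}$ | between $\sqrt{3/2}$ and $\sqrt2$ | $\mathsf{NP}\not\subseteq\mathsf{P/poly}$ |
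| TV, $W_p$ with $p<\infty$ | sign flips | $2$ | $\mathsf{NP}\not\subseteq\mathsf{BPP}$ |
| TV, $W_p$ with $p<\infty$ | permutations | $2$ | randomized ETH |

The upper bounds in this table are elementary and use only random transformations. The contribution of this paper is the lower bounds, together with the structure theory that extends them to general groups.

The main obstacle is the null hypothesis. Constraint satisfaction problems are easy to encode in sign flips. For the full rotation group, however, we need a distribution that no rotation moves much further than a typical one does, although an entire continuum of rotations is unrelated to the encoding. We obtain it from a harmonic quartic with random signs, whose correlation with each rotated copy is essentially determined by the diagonal of the rotation.

Sections 2 and 3 cover earlier work and notation. Section 4 states the main results and Section 5 gives the test. Sections 6–8 treat kernels, first for the classical groups and then for all compact groups. Section 9 treats transport distances. The proofs are in the appendices.

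## 2. Related Work

**Testing invariance.** Chiu and Bloem-Reddy [2] compare a distribution with its orbit average. The worst-case formulation is from [1], and [3] develops constant-factor guarantees for further discrepancies. Other recent work studies statistical questions for particular actions [4, 5] and efficient discovery of exact symmetries [6]. We know of no earlier constant-factor inapproximability result for $A_G$. The upper bounds in Section 5 follow the arguments of [1] and the usual analysis of kernel embeddings [7].

**Hardness of approximation.** Håstad [8] proved that a random assignment is optimal for linear equations. Proposition 3 adapts his long-code test to complex-valued assignments, and Proposition 9 is a variant of birthday repetition [9]. O'Donnell, Wright, Wu and Zhou [10] use the asymmetry of random hypergraphs to exclude unintended permutations. They obtain a small constant gap for robust graph isomorphism under an average-case hypothesis. Our random signs serve a similar purpose, but they handle all of $O(d)$, preserve the optimal gap and apply to worst-case instances. Algorithms for gapped orbit problems on random tensors appear in [11].

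**Geometric and group-theoretic tools.** Proposition 8 is a form of Zolotov's embedding of spheres into Wasserstein spaces [12], which builds on Terng and Thorbergsson [13]. We include a direct proof. Section 8 uses Pyber's theorem [14], the Frobenius–Bieberbach commutator argument for Jordan's theorem, and the shattering argument of Alon, Ben-David, Cesa-Bianchi and Haussler [15].

## 3. Background

Throughout, $d\ge2$ and $G\le O(d)$ is compact. We write $F_d$ for the group of sign flips, $P_d$ for the group of coordinate permutations, and $\Delta(g):=D(\mu,g\mu)$. Matrix norms are operator norms unless marked otherwise.

A kernel is *admissible* if $K(x,y)=\kappa(\|x-y\|)$, where $\kappa$ is a fixed, efficiently computable, nonconstant Lipschitz function, $\kappa(0)=1$, and $K$ is positive definite in every dimension. Gaussian, Laplace and inverse multiquadric kernels are admissible. The MMD is the distance $\|\mu_{\mathcal H}-\nu_{\mathcal H}\|$ between mean embeddings. For this metric, $A_G(\mu)^2$ is the criterion KMaxIC of [1].

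Let $N(X,\gamma)$ be the least number of sets of diameter at most $\gamma$ that cover $X\subseteq O(d)$. The *entropy* of $G$ is

$$h(G):=\log N(G,1/4).$$

For a group of permutation matrices, $h(G)=\log|G|$.

Let $U_q$ be the set of $q$-th roots of unity, $q\ge2$, and put

$$\rho_q:=\max_{\omega\in U_q}(1-\operatorname{Re}\omega)=\begin{cases}2,&q\text{ even},\\ 1+\cos(\pi/q),&q\text{ odd}.\end{cases}$$

Thus $3/2\le\rho_q\le2$.

Polynomial time means polynomial in $d$ and $1/\epsilon$, and in the description length of $\mu$ when it is given explicitly. Real numbers are read to polynomially many bits, and we suppress exponentially small rounding errors. The size $s$ of a 3-CNF formula is its number of clauses, which we always take sufficiently large. The randomized Exponential Time Hypothesis (ETH) asserts that 3-SAT has no bounded-error algorithm running in time $2^{o(s)}$ [16]. Constants in $O(\tau)$ are absolute.

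## 4. Main Results

The first theorem settles the kernel problem for the classical groups.

**Theorem 2 (Kernel threshold).** *Let $D$ be the MMD of an admissible kernel, and let $G$ be $F_d$, $P_d$, $SO(d)$ or $O(d)$.*

1. *For every $C>1$, $\mathrm{Gap}(C)$ is solvable with $O(\epsilon^{-2})$ samples, independently of $d$.*
2. *For $C>\sqrt2$, it is solvable with this many samples in polynomial time.*
3. *For $C<\sqrt2$, it is not solvable in polynomial time, even at $\epsilon=d^{-5}$, unless $\mathsf{NP}\subseteq\mathsf{BPP}$.*

The proof is in Appendix B.1. The next theorem places no structural assumption on the group.

**Theorem 3 (General compact groups).** *Let $D$ be the MMD of an admissible kernel. Let $G_d\le O(d)$ be any sequence of compact groups, and put $h_d=h(G_d)$.*

1. *For every $C>1$, $\mathrm{Gap}(C)$ is solved by Algorithm 1 with $O(\epsilon^{-2})$ samples and*
$$\exp\!\big(O\big((1+h_d)^2\log^2(d/\epsilon)\big)\big)$$
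*Haar-random transformations.*
2. *For every $C<\sqrt{3/2}$ there is $c>0$ with the following property. A randomized circuit of size $t$ for $\mathrm{Gap}(C)$ at $\epsilon=d^{-5}$ yields circuits of size $(td)^{O(1)}$ for 3-SAT on formulas of size up to $c\,(h_d/\log^6d)^{1/8}$. In particular, if $h_d\ge d^{\Omega(1)}$, there is no polynomial-time test unless $\mathsf{NP}\subseteq\mathsf{P/poly}$.*
3. *The last conclusion holds for every $C<\sqrt2$ if $\dim G_d\ge d^{\Omega(1)}$, or if $G_d$ contains $(\mathbb Z/2\mathbb Z)^r$ with $r\ge d^{\Omega(1)}$.*

The proof is in Appendix B.2. The constant $\sqrt{3/2}$ cannot be increased (Section 7.2).

*Remark 4.1.* Suppose that 3-SAT needs circuits of size $2^{s^{\Omega(1)}}$, and that $h_d$ exceeds a sufficiently large power of $\log d$. For $1<C<\sqrt{3/2}$ and $\epsilon=d^{-5}$, the circuit complexity of $\mathrm{Gap}(C)$ is then $\exp(h_d^{\Theta(1)})$. For the upper bound, the random transformations are replaced by a fixed net.

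**Theorem 4 (Transport threshold).** *Let $D$ be total variation, or $W_p$ for a fixed rational $p\ge1$. Let $\mu$ be given as a finite list of weighted atoms. For $C>2$, problem (1) is solvable in randomized polynomial time for $F_d$ and $P_d$. For every $C<2$ there is a constant $\epsilon>0$ at which problem (1)*

1. *is NP-hard for $F_d$;*
2. *has no randomized polynomial-time algorithm for $P_d$, assuming randomized ETH.*

The proof is in Appendix B.3.

## 5. Testing Invariances via Random Transformations

We begin with the elementary upper bounds.

**Proposition 1.** *For each metric considered here, $\mathbb P_g\big(\Delta(g)\ge A_G(\mu)/2\big)\ge1/2$. For the MMD,*

$$A_G(\mu)^2\le\rho\;\mathbb E_g\Delta(g)^2 \tag{2}$$

*holds with $\rho=2$. It holds with $\rho=\rho_q$ if $g^q=I$ for all $g\in G$.*

The proof is in Appendix A.1. It suggests the following test.

**Algorithm 1** Tolerant kernel test

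**Input:** $\epsilon$, an accuracy $\eta>0$, and an integer $k$.

1. Form the empirical measure $\widehat\mu$ of $n=\lceil24/(\eta\epsilon)^2\rceil$ samples.
2. Draw independent Haar elements $g_1,\dots,g_k$.
3. Return $\mathrm H_1$ if $\max_j\mathrm{MMD}(\widehat\mu,g_j\widehat\mu)>(1+\eta)\epsilon$. Otherwise return $\mathrm H_0$.

The test uses $O(kn^2)$ kernel evaluations.

**Proposition 2.** *Let the kernel be admissible. For a suitable constant $\eta$, Algorithm 1 solves $\mathrm{Gap}(C)$*

1. *with $k=O(1)$, if (2) holds for all $\mu$ and $C>\sqrt\rho$;*
2. *with $k=2N(G,c\epsilon^2)$, for any $C>1$, where $c>0$ depends only on $C$ and $\kappa$.*

The proof is in Appendix A.2.

## 6. Hardness of Kernel Tests

The reduction passes from formulas to quartic polynomials, then to tensors, and finally to distributions.

**Proposition 3.** *Fix $q\ge2$, $\omega\in U_q$ and $\tau\in(0,1)$. A formula of size $s$ can be mapped in polynomial time to a list of $m$ quadruples $(a,b,c,e)$ of variables, with $s\le m\le s^{1+o(1)}$, such that*

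$$\Phi(z):=\frac1m\sum_{(a,b,c,e)}z_a\overline{z_b}\,z_c\overline{z_e}$$

*has the following properties.*

- *If the formula is satisfiable, then $|\Phi(z^\star)-\omega|\le\tau$ for some $z^\star$ with entries in $U_q$.*
- *Otherwise, $\operatorname{Re}\Phi(z)\ge-\tau$ for every complex $z$ with entries of modulus at most one.*

Quadruples, and variables within a quadruple, may repeat. The proof is in Appendix A.3. To place this system inside a group, we need directions whose phases the group can set independently.

**Definition 1 (Frames).** A *$(q,\tau)$-frame of size $r$* for $G$ consists of unit vectors $u_1,\dots,u_r\in\mathbb C^d$ such that:

- the real spaces $\operatorname{span}(\operatorname{Re}u_i,\operatorname{Im}u_i)$ are mutually orthogonal;
- $u_i^{\mathsf T}u_i=b_0$ for all $i$, for one $b_0\in\{0,1\}$;
- for every $z\in U_q^r$, some $g\in G$ satisfies $\|gu_i-z_iu_i\|\le\tau$ for all $i$.

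For a tensor $T$ of order four, write $gT:=g^{\otimes4}T$. Tensors carry the Euclidean norm.

**Proposition 4 (Hard tensors).** *Fix $q$ and a sufficiently small $\tau>0$. Given a formula of size $s$ and a $(q,\tau)$-frame for $G$ of size at least $s^4$, a randomized polynomial-time algorithm outputs a real symmetric traceless tensor $T$ of order four and norm one. With probability $1-o(1)$:*

- *if the formula is satisfiable, then $\langle gT,T\rangle\le1-\rho_q+O(\tau)$ for some $g\in G$;*
- *otherwise, $\langle gT,T\rangle\ge-O(\tau)$ for every $g\in O(d)$.*

The proof is in Appendix A.4. The second alternative covers all of $O(d)$, so nothing about $G$ is needed beyond the frame.

**Proposition 5 (Hard distributions).** *Let the kernel be admissible, let $C^2<\rho_q$, and let $\tau$ be at most a small absolute multiple of $\rho_q-C^2$. From the input of Proposition 4, one can construct in randomized polynomial time an efficient sampler for a measure $\mu$ on the unit sphere. With probability $1-o(1)$:*

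- *if the formula is satisfiable, then $A_G(\mu)\ge Cd^{-5}$;*
- *otherwise, $A_{O(d)}(\mu)\le d^{-5}$.*

The proof is in Appendix A.5. The hard measure is smooth: its density is a quartic polynomial with values in $[0,2]$.

## 7. Examples and Applications

### 7.1. Sign Flips, Permutations and Rotations

The following are $(2,0)$-frames.

- For $F_d$ and $O(d)$, take $e_1,\dots,e_d$.
- For $SO(d)$, take $e_1,\dots,e_{d-1}$. The last coordinate corrects the determinant.
- For $P_d$, take $(e_{2j-1}-e_{2j})/\sqrt2$ for $j\le d/2$. Disjoint transpositions set the signs.

### 7.2. Groups of Odd Exponent

Fix an odd $q\ge3$, and let $(\mathbb Z/q\mathbb Z)^{\lfloor d/2\rfloor}$ rotate the coordinate planes independently. The vectors $(e_{2j-1}+\mathrm ie_{2j})/\sqrt2$ form a $(q,0)$-frame. By Propositions 1, 2 and 5, the kernel threshold is exactly

$$\sqrt{1+\cos(\pi/q)},$$

unless $\mathsf{NP}\subseteq\mathsf{BPP}$. At $q=3$ this equals $\sqrt{3/2}$.

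### 7.3. Cyclic Groups

One generator is enough for hardness. Let it rotate the $j$-th coordinate plane by $2\pi/p_j$, where $p_j$ is the $j$-th prime. By the Chinese remainder theorem, the planes with $p_j\ge\pi/\tau$ give a $(2,\tau)$-frame. The kernel threshold is therefore $\sqrt2$, unless $\mathsf{NP}\subseteq\mathsf{BPP}$.

The same abstract group acting on a single plane has bounded entropy. The complexity thus depends on the action, and cannot be read from the order of the group.

## 8. General Compact Groups

We now show that large entropy forces a large frame. The first step passes to an abelian subgroup. An abelian subgroup of large order would not suffice, as Section 7.3 shows.

**Proposition 6 (Entropy is witnessed by abelian subgroups).** *Let $a=1+\max h(A)$, where the maximum is over closed abelian subgroups $A\le G$. For $0<\gamma\le1/4$,*

$$\log N(G,\gamma)=O\big(a^2\log^2(d/\gamma)\big),$$

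*with an absolute constant.*

**Proposition 7 (Frames from entropy).** *For every $\tau\in(0,1/10)$ there are $Q$ and $c>0$ such that each closed abelian $A\le O(d)$ has a $(q,\tau)$-frame of size at least $c\,h(A)/\log^2d-1$, for some $2\le q\le Q$.*

The proofs are in Appendices A.6 and A.7.

## 9. Wasserstein and Total Variation Distances

In a Hilbert space, antipodal unit vectors are $\sqrt2$ times as far apart as orthogonal ones. Along the sphere, they are twice as far apart. Transport distances can reproduce the spherical geometry, which accounts for their larger threshold.

**Proposition 8 (after [12, 13]).** *Fix $p\in[1,\infty)$, an integer $J\ge2$, and $\eta>0$. There are $N$, $\lambda>0$ and finitely supported rational probability measures $\nu_y$, $y\in\{\pm1\}^J$, on the ball of radius $1/4$ in $\mathbb R^N$, such that*

$$W_p(\nu_y,\nu_{y'})\le\lambda\quad(y'\ne-y),\qquad (2-\eta)\lambda\le W_p(\nu_y,\nu_{-y})\le2\lambda.$$

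For permutations we also need a hard instance that assigns a sign to every tuple of coordinates.

**Proposition 9 (Dense instances).** *Fix a sufficiently small $\tau>0$. A formula of size $s$ can be mapped in randomized time $2^{s^{4/5+o(1)}}$ to an integer $d\ge s$ and a table $f:[d]^4\to\{\pm1\}$. For $g\in P_d$, put $R(g):=\mathbb E_{t\in[d]^4}f(t)f(gt)$. With probability $1-o(1)$:*

- *if the formula is satisfiable, then $\min_gR(g)\le-1+O(\tau)$;*
- *otherwise, $\min_gR(g)\ge-O(\tau)$.*

The proofs are in Appendices A.8 and A.9.

## 10. Conclusion

In the settings of Theorems 2 and 4, and under their complexity assumptions, no efficient method has a better worst-case guarantee than a few random transformations. For kernels and general compact groups, the cost of high accuracy is controlled by metric entropy.

These lower bounds concern the tolerant null hypothesis. Testing exact invariance against a fixed MMD separation remains easy whenever Haar sampling is. We have not determined the Wasserstein threshold for $SO(d)$, nor the exact kernel threshold within $[\sqrt{3/2},\sqrt2]$ for every group of large entropy.

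## A. Proofs

### A.1. Proof of Proposition 1

Let $g^\star\in G$. Shift invariance and the triangle inequality give $\Delta(g^\star)\le\Delta(g)+\Delta(g^{-1}g^\star)$. Both $g$ and $g^{-1}g^\star$ are Haar distributed, so $\mathbb P_g(\Delta(g)\ge\Delta(g^\star)/2)\ge1/2$. Letting $\Delta(g^\star)$ increase to the supremum proves the first claim.

The group acts on $\mathcal H$ by unitary operators $V_g$. Put $v=\mu_{\mathcal H}-\mathbb E_gV_g\mu_{\mathcal H}$. Then $\Delta(g)=\|V_gv-v\|$ and $\mathbb E_gV_gv=0$. Hence $\mathbb E_g\Delta(g)^2=2\|v\|^2$, while $\Delta(g)^2\le4\|v\|^2$. If $g^q=I$, the spectrum of $V_g$ lies in $U_q$, and so $\Delta(g)^2\le2\rho_q\|v\|^2$. ∎

### A.2. Proof of Proposition 2

We have $\mathbb E\|\widehat\mu_{\mathcal H}-\mu_{\mathcal H}\|^2\le1/n$. So $\|\widehat\mu_{\mathcal H}-\mu_{\mathcal H}\|\le\eta\epsilon/2$ with probability at least $5/6$. On this event,

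$$|\mathrm{MMD}(\widehat\mu,g\widehat\mu)-\Delta(g)|\le\eta\epsilon\quad\text{for all }g.$$

The test is then correct under $\mathrm H_0$. It is correct under $\mathrm H_1$ provided that some $\Delta(g_j)>(1+2\eta)\epsilon$.

For part 1, choose $\eta$ with $C^2(1/\rho-\eta)>(1+2\eta)^2$. The variable $\Delta(g)^2/A_G(\mu)^2$ lies in $[0,1]$ and has mean at least $1/\rho$. It therefore exceeds $1/\rho-\eta$ with probability at least $\eta$. With $k=\lceil2/\eta\rceil$, all draws fail with probability at most $e^{-2}<1/6$.

For part 2, let $\eta=(C-1)/4$ and let $g^\star$ be a maximizer. Then

$$|\Delta(g)-\Delta(g^\star)|\le\mathrm{MMD}(g\mu,g^\star\mu)\le\sqrt{2\operatorname{Lip}(\kappa)\|g-g^\star\|}.$$

So any $g$ within $c\epsilon^2$ of $g^\star$ suffices. This ball has Haar measure at least $1/N(G,c\epsilon^2)$, and the failure probability is again at most $e^{-2}$. ∎

### A.3. Proof of Proposition 3

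We use the following theorem of Moshkovitz and Raz [17]. For each $\delta>0$, a formula of size $s$ reduces in polynomial time to a bipartite graph with $s^{1+o(1)}$ edges $(u,v)$, each carrying a map $\pi:\Sigma'\to\Sigma$. The alphabets depend only on $\delta$. Labels $i\in\Sigma$ for $u$ and $j\in\Sigma'$ for $v$ satisfy the edge if $\pi(j)=i$. If the formula is satisfiable, some labeling satisfies every edge. Otherwise, no labeling satisfies more than a $\delta$ fraction.

Fix a rational $\vartheta\in(0,\tau/2]$ and put $\delta=\vartheta\tau$. Write $\zeta=e^{2\pi\mathrm i/q}$ and $\omega=\zeta^c$. The variables are $F_u(x)$ for $x\in\mathbb Z_q^\Sigma$ and $F_v(y)$ for $y\in\mathbb Z_q^{\Sigma'}$.

Draw a uniform edge, uniform $x,w\in\mathbb Z_q^\Sigma$ and a uniform $y\in\mathbb Z_q^{\Sigma'}$. Draw $e\in\mathbb Z_q^{\Sigma'}$ with independent entries, each zero with probability $1-\vartheta$ and uniform otherwise. Define

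$$\Phi(F)=\mathbb E\Big[F_u(x)\,\overline{F_u(x+w)}\;F_v(y+w\circ\pi+c\mathbf 1+e)\,\overline{F_v(y)}\Big].$$

Given the edge, all probabilities have a bounded common denominator. So this is an average over a list of $s^{1+o(1)}$ quadruples. Repeat the list if necessary to ensure $m\ge s$.

Given a labeling that satisfies all edges, set $F_u(x)=\zeta^{x_i}$ and $F_v(y)=\zeta^{y_j}$, where $i$ and $j$ are the labels of $u$ and $v$. The product equals $\omega\zeta^{e_j}$, so $|\Phi(F)-\omega|\le2\vartheta\le\tau$.

Now let $|F|\le1$ be arbitrary. For $\beta\in\mathbb Z_q^{\Sigma'}$, let $|\beta|$ be its support size, and put $(\pi\beta)_i=\sum_{\pi(j)=i}\beta_j$. Fourier expansion gives

$$\Phi(F)=\mathbb E_{(u,v)}\sum_\beta|\widehat F_u(\pi\beta)|^2\,|\widehat F_v(\beta)|^2\,(1-\vartheta)^{|\beta|}\,\omega^{\sum_j\beta_j}.$$

Terms with $\pi\beta=0$ have $\sum_j\beta_j=0$, so they are nonnegative. Let $S$ be the total modulus of the remaining terms, averaged over edges.

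Each vertex now draws a frequency, with probability equal to the squared modulus of its Fourier coefficient, and takes a uniform label from the support of that frequency. These probabilities sum to at most one by Parseval's identity. In all remaining cases the vertex takes an arbitrary label.

Suppose that $v$ draws $\beta$ and $u$ draws $\pi\beta\ne0$. Every label available to $u$ has a preimage in the support of $\beta$. The edge is therefore satisfied with probability at least $1/|\beta|\ge\vartheta(1-\vartheta)^{|\beta|}$. For an unsatisfiable formula this gives $\vartheta S\le\delta$. Hence $\operatorname{Re}\Phi(F)\ge-S\ge-\tau$. ∎

### A.4. Proof of Proposition 4

**Construction.** Apply Proposition 3 with $\operatorname{Re}\omega=1-\rho_q$. At most $4m$ variables occur. Put $L=m^2$ and give each variable its own *cloud* of $L$ frame vectors. This is possible because $4m^3\le s^4$.

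Let $\mathcal T$ be the list obtained by replacing each entry of each quadruple by a member of its cloud, in all $L^4$ ways. Let $\mathcal T'$ be the sublist in which the four indices are distinct. Its length satisfies $M\ge(1-6/L)mL^4$.

Normalize the symmetric product so that

$$\langle v_1\vee\dots\vee v_4,\;v_1'\vee\dots\vee v_4'\rangle=\operatorname{per}\big(\langle v_i,v_j'\rangle\big).$$

For $t=(i,j,k,l)\in\mathcal T'$, define

$$w_t=u_i\vee\overline{u_j}\vee u_k\vee\overline{u_l},\qquad y_t=\frac{w_t+\overline{w_t}}{\sqrt{2+2b_0}}.$$

The four factors come from mutually orthogonal real subspaces. Hence $y_t$ is real and traceless, and it has norm one. Let

$$T_0=\sum_{t\in\mathcal T'}\xi_ty_t,$$

where the $\xi_t$ are independent uniform signs.

**Uniform concentration.** Let $E$ be the real span of the real and imaginary parts of the vectors used, so $\dim E\le8m^3$. The number $\langle gT_0,T_0\rangle$ depends only on the compression of $g$ to $E$. We may therefore let $g$ range over the real contractions of $E$.

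Put $B(g)_{tt'}=\langle gy_t,y_{t'}\rangle$. The tensors $y_t$ and $y_{t'}$ are orthogonal unless they use the same set of indices, and each set occurs at most $24m$ times. Their Gram matrix thus has norm at most $24m$. It follows that

$$\|B(g)\|\le24m,\qquad\|B(g)\|_F^2\le(24m)^2M,\qquad\|B(g)-B(g')\|\le96m\|g-g'\|.$$

For a real matrix $B$ and independent uniform signs $\xi$, the Hanson–Wright inequality [18] states that

$$\mathbb P\big(|\xi^{\mathsf T}B\xi-\operatorname{tr}B|>x\big)\le2\exp\!\big(-c\min\{x^2/\|B\|_F^2,\ x/\|B\|\}\big).$$

At $x=\tau M$, the right side is at most $2\exp(-c'\tau^2m^7)$. The contractions of $E$ have a $(\tau/m)$-net of size at most $(3m/\tau)^{64m^6}$. A union bound and the Lipschitz estimate show that, with probability $1-o(1)$,

$$\langle gT_0,T_0\rangle=\operatorname{tr}B(g)+O(\tau M)\quad\text{for all }g. \tag{3}$$

**The trace.** Since $g$ is real,

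$$\frac{\operatorname{tr}B(g)}M=\frac1{1+b_0}\;\mathbb E_{t\in\mathcal T'}\operatorname{Re}\big[\langle gw_t,w_t\rangle+\langle gw_t,\overline{w_t}\rangle\big].$$

Both inner products are permanents of $4\times4$ matrices whose entries have modulus at most one. Replacing $\mathcal T'$ by $\mathcal T$ therefore changes the average by $O(1/L)$. After this change, the four indices are independent given the original quadruple.

Every non-identity term of a permanent contains a factor $\langle gv,v'\rangle$ in which $v'$ is independent of $v$ and uniform on $L$ orthonormal vectors. By Bessel's inequality, this factor has expected modulus at most $L^{-1/2}$. These terms contribute $O(L^{-1/2})$ in total.

For a variable $a$, let $z_a(g)$ and $z_a'(g)$ be the averages of $\langle gu_i,u_i\rangle$ and $\langle gu_i,\overline{u_i}\rangle$ over its cloud. Both have modulus at most one. By independence, the two identity terms average to $\Phi(z(g))$ and $\Phi(z'(g))$. Together with (3), this gives

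$$\frac{\langle gT_0,T_0\rangle}M=\frac{\operatorname{Re}\Phi(z(g))+\operatorname{Re}\Phi(z'(g))}{1+b_0}+O(\tau)\quad\text{for all }g\in O(d). \tag{4}$$

**The two cases.** At $g=I$ we have $z=\mathbf 1$ and $z'=b_0\mathbf 1$. So $\|T_0\|^2=(1+O(\tau))M$. Set $T=T_0/\|T_0\|$.

If the formula is unsatisfiable, both real parts in (4) are at least $-\tau$.

If it is satisfiable, use the frame to choose $g\in G$ that multiplies the cloud of each variable $a$ by $z^\star_a$, up to error $\tau$. Then $z(g)=z^\star+O(\tau)$ and $z'(g)=b_0z^\star+O(\tau)$ entrywise. So (4) equals $\operatorname{Re}\omega+O(\tau)$. ∎

### A.5. Proof of Proposition 5

Let $\sigma$ be the uniform measure on the sphere. For a symmetric traceless tensor $S$ of order four, put $f_S(x)=\langle S,x^{\otimes4}\rangle$. This harmonic quartic has mean zero and satisfies $|f_S|\le\|S\|$ on the sphere.

Harmonic quartics form an irreducible representation of $O(d)$. Hence

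$$\iint f_S(x)f_S(y)K(x,y)\,d\sigma(x)\,d\sigma(y)=\Lambda\|S\|^2$$

for a number $\Lambda$ that depends only on $\kappa$ and $d$.

By Schoenberg's theorem [19], $\kappa(r)=\int_0^\infty e^{-tr^2}d\nu(t)$ for a probability measure $\nu\ne\delta_0$. On the sphere we therefore have

$$K(x,y)=\sum_ka_k\langle x,y\rangle^k,\qquad a_k=\int e^{-2t}\frac{(2t)^k}{k!}\,d\nu(t)>0.$$

Each summand is positive definite. The formula for the eighth moments of $\sigma$, together with tracelessness, gives

$$\int f_S(x)\,x^{\otimes4}\,d\sigma(x)=\frac{24}{d(d+2)(d+4)(d+6)}\,S.$$

Keeping only the term $k=4$ yields $\Lambda\ge c_\kappa d^{-8}$.

Take $T$ from Proposition 4 and put $\mu=(1+\theta f_T)\sigma$, with $0<\theta\le1$. This measure can be sampled by rejection. The density of $g\mu$ is $1+\theta f_{gT}$, so

$$\Delta(g)^2=2\theta^2\Lambda\,\big(1-\langle gT,T\rangle\big). \tag{5}$$

The number $\Lambda$ is the mean of a bounded random variable and is at least $c_\kappa d^{-8}$. It can thus be estimated to relative error $\tau$ in randomized polynomial time. Use the estimate to choose $\theta$ with

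$$2\theta^2\Lambda\in[1-2c_1\tau,\ 1-c_1\tau]\cdot d^{-10},$$

where $c_1$ is a large absolute constant. For large $d$, we have $\theta\le1$.

In the unsatisfiable case, (5) gives $A_{O(d)}(\mu)^2\le d^{-10}$. In the satisfiable case, it gives $A_G(\mu)^2\ge(\rho_q-O(\tau))d^{-10}\ge C^2d^{-10}$. ∎

### A.6. Proof of Proposition 6

Every closed abelian subgroup of $G$ can be partitioned into at most $e^a$ *cells* of diameter at most $1/4$.

**Step 1: abelian subgroups at small scales.** Let $A\le G$ be closed and abelian, and let $g,g'\in A$. Suppose that $g^{2^j}$ and $g'^{\,2^j}$ share a cell for each $0\le j\le J$. Every eigenvalue $\lambda$ of $g^{-1}g'$ then satisfies $|\lambda^{2^j}-1|\le1/4$ for these $j$. Its argument doubles at each step without wrapping around, so $|\lambda-1|\le2^{-J}$. Hence

$$\log N(A,\gamma)=O(a\log(1/\gamma)). \tag{6}$$

**Step 2: normalizers.** Let $A\le G$ be closed and abelian, and let $\Gamma\le G$ normalize it. We claim that $\Gamma$ induces at most $\exp(O(a\log d))$ automorphisms of $A$.

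Let $X$ be the set of characters of $A$ that occur in $\mathbb C^d$, so $|X|\le d$. Distinct $\chi,\chi'\in X$ satisfy $\mathbb E_A|\chi-\chi'|^2=2$. They therefore differ by more than one on at least a third of $A$. By random sampling, there are $O(\log d)$ elements $x_i\in A$ such that each pair of distinct characters in $X$ differs by more than one at some $x_i$.

Suppose that $g,g'\in\Gamma$ and that $gx_ig^{-1}$ and $g'x_ig'^{-1}$ share a cell for every $i$. For $\chi\in X$, the characters $x\mapsto\chi(gxg^{-1})$ and $x\mapsto\chi(g'xg'^{-1})$ belong to $X$. They differ by at most $1/4$ at every $x_i$, so they coincide. Since $X$ separates the points of $A$, the elements $g$ and $g'$ induce the same automorphism. This proves the claim.

**Step 3: an open abelian subgroup.** Let $T$ be a maximal torus of the identity component $G^\circ$, and let $H$ be its normalizer in $G$. Then $T$ is open in $H$, and conjugacy of maximal tori gives $G=G^\circ H$. Let $B$ be the subgroup generated by

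$$U=\{g\in H:\|g-I\|<1/2\}.$$

It is open and normal in $H$, and distinct cosets of $B$ are at distance at least $1/2$. We show that $B$ is abelian.

An element $g\in U$ permutes the mutually orthogonal weight spaces of $T$. It moves unit vectors by less than $1/2$, so it preserves each weight space and commutes with $T$.

Given $x_0\in U$, define $x_{j+1}=gx_jg^{-1}x_j^{-1}$. Then

$$\|x_{j+1}-I\|\le2\|g-I\|\,\|x_j-I\|.$$

So all $x_j$ lie in $U$, and $x_j\to I$. Eventually $x_j\in T$, and then $x_j$ commutes with $g$.

Suppose that $g$ commutes with $x_{j+1}$. Then it commutes with $x_jgx_j^{-1}$. Each spectral projection $P$ of $g$ therefore commutes with $x_jPx_j^{-1}$, and the two are at distance less than one. Commuting orthogonal projections at distance less than one are equal. Thus $g$ commutes with $x_j$. Descending to $j=0$ shows that $B$ is abelian.

**Step 4: the finite quotient.** Pyber's theorem [14] states that a group of finite order $n$ has an abelian subgroup of order at least $\exp(c\sqrt{\log n})$, where $c>0$ is absolute. Let $\Gamma/B$ be such a subgroup of $H/B$.

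Let $A$ be a maximal abelian subgroup of $\Gamma$ that contains $B$. It is closed and is its own centralizer in $\Gamma$. It is normal in $\Gamma$ because $\Gamma/B$ is abelian. Step 2 gives $\log|\Gamma/A|=O(a\log d)$. The separation of cosets gives $\log|A/B|\le a$. Consequently,

$$\log|H/B|=O(a^2\log^2d). \tag{7}$$

**Step 5: the semisimple part.** Put $k=\dim T$. The torus contains $2^k$ elements of order at most two, at pairwise distance two. So $k=O(a)$. By the classification of compact simple Lie algebras, the semisimple part $S$ of $G^\circ$ has dimension at most $4k^2$.

Every element of $S$ is conjugate to $\exp(\sum_jt_jY_j)$ with $t_j\in[0,1]$. Here $Y_j$ is the image of $\operatorname{diag}(2\pi\mathrm i,-2\pi\mathrm i)$ in the copy of $\mathfrak{su}(2)$ belonging to the $j$-th simple root. The representation theory of $\mathfrak{su}(2)$ gives $\|Y_j\|\le2\pi d$.

Thus $S$ is the exponential of a ball of radius $2\pi kd$ in its Lie algebra. The exponential map is 1-Lipschitz on skew-symmetric matrices, so

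$$\log N(S,\gamma)=O(a^2\log(d/\gamma)). \tag{8}$$

Finally, $G^\circ=ST$ implies $G=SH$. Hence $N(G,\gamma)\le N(S,\gamma/2)\,|H/B|\,N(B,\gamma/2)$, and (6)–(8) complete the proof. ∎

### A.7. Proof of Proposition 7

Split $\mathbb R^d$ into orthogonal irreducible lines and planes for $A$. In the complexification of each summand, choose a unit eigenvector $u_i$ with character $\chi_i$. For a line, take $u_i$ real. For a plane, $\chi_i^2\ne1$ forces $u_i^{\mathsf T}u_i=0$. For $g,g'\in A$ we have $\|g-g'\|=\max_i|\chi_i(g)-\chi_i(g')|$.

Put $Q=\lceil4\pi/\tau\rceil$ and divide the circle into $Q^2$ equal arcs. Call two arcs *far* if their centers are more than $1/10$ apart. Encode $g\in A$ by the word listing the arcs that contain the values $\chi_i(g)$. A maximal subset of $A$ with pairwise distances above $1/8$ has at least $e^{h(A)}$ elements. It gives that many words, any two of which have far arcs in some coordinate.

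**Shattering.** A *pattern* is a set of coordinates together with a far pair of arcs at each of them. A family of words *shatters* the pattern if it realizes every choice of one arc from each pair. Put $Z=3dQ^4$. We claim that any $Z^j$ or more of our words shatter at least $2^j$ patterns.

For $j=0$, use the empty pattern. For $j\ge1$, split the words into pairs, leaving at most one over. Assign to each pair a coordinate where its arcs are far, together with those two arcs. At least $Z^{j-1}$ pairs receive the same coordinate $i$ and the same arcs. This gives two subfamilies, each constant at $i$ and each shattering at least $2^{j-1}$ patterns. None of these patterns uses $i$. A pattern shattered by both subfamilies can be extended by $i$, which gives a further shattered pattern. The claim follows.

There are at most $Z^r$ patterns with at most $r$ coordinates. So some shattered pattern has at least $c\,h(A)/\log^2d-1$ coordinates. After decreasing $c$, we may restrict to a set $I$ of this size on which the pair of arcs is the same and the summands all have the same dimension.

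**From two arcs to roots of unity.** Let $\omega_0$ be the ratio of the centers of the two arcs, so $|\omega_0-1|>1/10$. For each $I'\subseteq I$, take the quotient of two elements that realize suitable choices of arcs. Its characters are within angle $2\pi/Q^2$ of $\omega_0$ on $I'$, and within the same angle of $1$ on $I\setminus I'$.

By Dirichlet's approximation theorem, $\omega_0$ is within angle $2\pi/(qQ)$ of a primitive $q$-th root of unity $\zeta$, for some $q\le Q$. Since $2\pi/Q<1/10$, we have $q\ge2$.

Given targets $\zeta^{k_i}$ with $0\le k_i<q$, multiply the elements belonging to $I'=\{i:k_i\ge t\}$ for $t=1,\dots,q-1$. The angular error in each coordinate is at most $2\pi q/Q^2+2\pi/Q\le\tau$. Thus $(u_i)_{i\in I}$ is a $(q,\tau)$-frame. ∎

### A.8. Proof of Proposition 8

Let $k=2^{J-1}$. Identify the labels with $\pm e_1,\dots,\pm e_k\in\mathbb R^k$, so that opposite labels become opposite vectors. Their angle is then $\pi$, and all other angles are at most $\pi/2$.

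Fix a large integer $L$. Let $P_0=I$, let $P_1,\dots,P_{L-1}$ be independent Haar elements of $SO(k)$, and let $P_L$ be independent and uniform on $\{P\in SO(k):Pe_1=y\}$. Let $\nu_y$ be the law of

$$(X_1,\dots,X_L)\in\mathbb R^{Lk^2},\qquad X_i=P_{i-1}^{-1}P_i.$$

We claim that if $y$ and $y'$ form the angle $\alpha$, then

$$(1-O(1/L))\,\alpha\sqrt{2/L}\ \le\ W_p(\nu_y,\nu_{y'})\ \le\ \alpha\sqrt{2/L}. \tag{9}$$

For the upper bound, let $R$ be a planar rotation by $\alpha/L$ with $R^Ly=y'$. The map $P_i\mapsto R^iP_i$ transports $\nu_y$ to $\nu_{y'}$. It replaces $X_i$ by $P_{i-1}^{-1}RP_i$. Each $X_i$ moves by $\|R-I\|_F\le\sqrt2\,\alpha/L$, which gives the bound.

For the lower bound, take points $X$ and $X'$ in the two supports. We may assume that their distance is at most $\pi\sqrt{2/L}$. Let $\alpha_i\in[0,\pi]$ be the largest rotation angle of $X_i^{-1}X_i'$. Then

$$\|X_i-X_i'\|_F^2\ge8\sin^2(\alpha_i/2),$$

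so $\alpha_i=O(L^{-1/2})$. Replacing the factors of $X_1\cdots X_Le_1=y$ one at a time shows that $\sum_i\alpha_i\ge\alpha$. Therefore

$$\|X-X'\|^2\ge(2-O(1/L))\sum_i\alpha_i^2\ge(2-O(1/L))\,\alpha^2/L.$$

This proves (9).

Take $L$ large and rescale the measures into the interior of the ball of radius $1/4$. Then approximate them closely in $W_p$ by finitely supported rational measures. This gives the stated upper bound $\lambda$ and lower bound $(2-\eta)\lambda$. The bound $2\lambda$ follows from the triangle inequality through a third label. ∎

### A.9. Proof of Proposition 9

**Spreading the variables.** Apply Proposition 3 with $q=2$ and $\omega=-1$. Put $L=\lceil1/\tau\rceil$. Give a variable with $j$ occurrences $Lj$ copies, so there are $4Lm$ copies in total.

Let $\mathcal D$ be the law obtained by drawing a quadruple, drawing independent copies of its entries, and conditioning on the copies being distinct. The conditioning removes probability at most $6\tau$. For an assignment $x$ of values in $[-1,1]$ to the copies, put

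$$\Psi(x):=\mathbb E_{v\sim\mathcal D}\prod_{j=1}^4x_{v_j}.$$

Then $\Psi(x)$ is within $O(\tau)$ of $\Phi$ evaluated at the averages over copies. Each copy appears in any given position with probability at most $2/m$.

**Forming classes.** Put the copies independently and uniformly into $k=\lfloor m^{1/5}\rfloor$ classes. Let $P$ be the law on $[k]^4$ of the classes of a draw from $\mathcal D$, and let $U$ be the uniform law.

Two independent draws share a copy with probability at most $32/m$. If they do not, their class tuples agree with probability $k^{-4}$ over the choice of classes. By Cauchy–Schwarz,

$$\mathbb E\|P-U\|_1^2\le k^4\,\mathbb E\sum_iP(i)^2-1\le32k^4/m=o(1).$$

With probability $1-o(1)$, we thus have $\|P-U\|_1\le\tau$. By Chernoff's bound, we may also assume that each class has at most $\ell=\lceil8Lm/k\rceil$ members. Fix such classes.

**The table.** The coordinates are the triples

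$$(i,a,x)\in[k]\times[2^\ell]\times\{\pm1\}^\ell,$$

where $x$ is read as an assignment to the copies in class $i$, padded if necessary. Write $x_c$ for the assignment of a coordinate $c$, and call $(i,a)$ its *block*. There are $B=k2^\ell$ blocks and $d=k4^\ell\le B^2$ coordinates.

Independently for each ordered quadruple of blocks, draw a uniform sign $\xi$. Also draw $v$ from $\mathcal D$, conditioned on the classes of these blocks. If this condition has probability zero, use arbitrary positions in the assignments. For coordinates $t_1,\dots,t_4$ in these blocks, set

$$f(t)=\xi\prod_{j=1}^4x_{t_j}(v_j).$$

The construction takes time $2^{O(\ell)}=2^{s^{4/5+o(1)}}$.

**Analysis.** Fix $g\in P_d$. For a copy $v$, let $z_v(g)\in[-1,1]$ be the average of

$$\mathbf 1\{gc\text{ and }c\text{ lie in the same block}\}\;x_c(v)\,x_{gc}(v)$$

over all coordinates $c$ whose class contains $v$.

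If $t$ and $gt$ lie in different ordered quadruples of blocks, the independent signs give $\mathbb Ef(t)f(gt)=0$. The remaining terms factor over the four positions. Replacing $U$ by $P$ then gives

$$\mathbb E\,R(g)=\Psi(z(g))+O(\tau).$$

Each of the $B^4$ independent choices changes $R(g)$ by at most $4B^{-4}$. By McDiarmid's inequality,

$$\mathbb P\big(|R(g)-\mathbb ER(g)|>\tau\big)\le2\exp(-\tau^2B^4/8)\le2\exp(-\tau^2d^2/8).$$

A union bound over the $d!$ permutations shows that, with probability $1-o(1)$, $R(g)=\Psi(z(g))+O(\tau)$ for every $g$.

For an unsatisfiable formula, this is at least $-O(\tau)$. For a satisfiable formula, let $g$ multiply the assignment of every coordinate by the signs $z^\star$. Then $z(g)$ agrees with $z^\star$ on all copies, so $R(g)\le-1+O(\tau)$. ∎

## B. Proof of Main Results

### B.1. Proof of Theorem 2

Parts 1 and 2 follow from Propositions 1 and 2, since all four groups can be sampled efficiently.

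For part 3, take a formula of size $s$ and put $d=2s^4$. Section 7.1 gives an explicit $(2,0)$-frame of size at least $s^4$. Apply Proposition 5 and run the test on samples from the resulting measure. A polynomial-time test would decide 3-SAT with bounded error. ∎

### B.2. Proof of Theorem 3

Part 1 follows from Proposition 2(2) and Proposition 6, because $a\le1+h_d$.

For part 2, choose $\tau$ as in Proposition 5 for the margin $3/2-C^2$. Since $\rho_q\ge3/2$, this choice works for every $q$. Proposition 6 at $\gamma=1/4$ gives a closed abelian subgroup $A\le G_d$ with

$$1+h(A)\ge c\sqrt{h_d}/\log d.$$

Proposition 7 then gives a $(q,\tau)$-frame with bounded $q$ and size at least $c'\sqrt{h_d}/\log^3d-O(1)$. Proposition 5 therefore applies to all large formulas of size up to $c''(h_d/\log^6d)^{1/8}$. Formulas of bounded size are trivial.

Hardwire $q$ and the frame, and compose the reduction with the test. Amplifying the success probability and fixing the random bits gives the required circuits.

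For part 3, a subgroup $(\mathbb Z/2\mathbb Z)^r$ is diagonal in some real orthonormal basis. Its characters span the dual group. Choosing $r$ independent characters gives a $(2,0)$-frame of size $r$. A compact Lie group of rank $r$ contains such a subgroup in its maximal torus, and has dimension at most $4r^2$. Under either hypothesis, Proposition 5 thus applies with $q=2$ and $r\ge d^{\Omega(1)}$, and we conclude as in part 2. ∎

### B.3. Proof of Theorem 4

For $C>2$, compute $\Delta(g)$ for two random elements by linear programming. Under $\mathrm H_1$, Proposition 1 shows that one of the values is at least $C\epsilon/2>\epsilon$ with probability at least $3/4$. Under $\mathrm H_0$, neither exceeds $\epsilon$.

For the lower bounds, we first treat $W_p$. Fix a small $\eta>0$. Choose $J\ge2$ with $(3/4)^J\le\eta/2$, take the measures $\nu_y$ of Proposition 8, and then take $\tau$ sufficiently small.

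**From labels to measures.** Suppose that we have:

- a random point $z$ in a finite subset of $\mathbb Z^d$, with a $G$-invariant law and norm bounded by a constant;
- linear isometries $\iota_z:\mathbb R^N\to\mathbb R^d$ with $\iota_{gz}=g\,\iota_z$;
- labels $y(z)\in\{\pm1\}^J$.

Let $\mu$ be the law of $z+\iota_zV$, where $V\sim\nu_{y(z)}$ given $z$. The measures $\mu$ and $g\mu$ give equal mass to the cluster around each center. Clusters have diameter at most $1/2$ and are at distance at least $1/2$ from one another.

In any coupling, the mass that leaves a cluster equals the mass that enters it. Recoupling this mass inside the cluster does not increase the cost. Hence

$$W_p(\mu,g\mu)^p=\mathbb E_z\,W_p(\nu_{y(z)},\nu_{y(gz)})^p.$$

With $\beta(g):=\mathbb P_z\big(y(gz)=-y(z)\big)$, Proposition 8 gives

$$\beta(g)\,(2-\eta)^p\lambda^p\ \le\ W_p(\mu,g\mu)^p\ \le\ \big(1+2^p\beta(g)\big)\lambda^p. \tag{10}$$

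It now suffices to arrange that $\max_g\beta(g)\ge1-\eta$ for satisfiable formulas and $\max_g\beta(g)\le\eta$ otherwise. The ratio of the two resulting bounds on $W_p$ tends to $2$ as $\eta\to0$. A constant rescaling puts $\mu$ in the unit ball and leaves a constant tolerance $\epsilon$.

**Sign flips.** Apply Proposition 3 with $q=2$ and $\omega=-1$. Use one coordinate for each variable, one for each $J$-tuple of quadruples, and $N$ further coordinates.

To generate $z$, draw $J$ independent quadruples. Put independent uniform signs on the variables that occur in them, on the coordinate of this $J$-tuple, and on the last $N$ coordinates. Put zeros elsewhere.

Let $\iota_z$ map into the last $N$ coordinates, multiplying by the signs of $z$ there. Let $y_j(z)$ be the product of the signs on the $j$-th quadruple, counted with multiplicity.

If $g$ acts on the variable coordinates by the sign vector $x$, then

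$$\beta(g)=\Big(\frac{1-\Phi(x)}2\Big)^J.$$

For a satisfiable formula, this is at least $(1-\tau/2)^J\ge1-\eta$ for some $g$. For an unsatisfiable formula, it is at most $((1+\tau)/2)^J\le\eta$ for all $g$. The reduction is deterministic and runs in polynomial time.

**Permutations.** Take $f$ from Proposition 9. Draw distinct coordinates $t_1,\dots,t_{4J+N}$ uniformly, and set

$$z=\sum_{j=1}^{4J+N}j\,e_{t_j},\qquad \iota_zv=\sum_{j=1}^Nv_j\,e_{t_{4J+j}},\qquad y_j(z)=f(t_{4j-3},\dots,t_{4j}).$$

The point $z$ determines the tuple, so these are well defined. Sampling the tuple with and without replacement differ by $O(1/d)$ in total variation. Hence

$$\beta(g)=\Big(\frac{1-R(g)}2\Big)^J+O(1/d),$$

which gives the required gap. The measure has $d^{O(1)}$ atoms. A polynomial-time algorithm would therefore solve 3-SAT in randomized time $2^{s^{4/5+o(1)}}$, contradicting randomized ETH.

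**Total variation.** Use the same two constructions with $J=N=1$ and $\nu_{\pm1}=\delta_{\pm1/4}$. Then $\mathrm{TV}(\mu,g\mu)=\beta(g)$. Its maximum is at least $1-O(\tau)$ for satisfiable formulas and at most $1/2+O(\tau)$ otherwise. Taking $\tau$ small completes the proof. ∎
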